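# LARGE DEVIATIONS OF EMPIRICAL PROBABILITY MEASURES BEYOND THE CRAMÉR CONDITION

Claude

*Autonomous unpublished manuscript*

Stone's formula $P(P_n\in\Omega)=\exp\{-nI(\Omega)+o(n)\}$ is studied for the distance defined by a possibly unbounded class of functions, assumed pointwise measurable with finite envelope. We find a necessary and sufficient condition for the formula to hold for every regular $\Omega$, meaning one whose interior and shrinking neighbourhoods give the same minimal information. For Wasserstein distances of finite order on $R^d$ the condition is explicit, and finiteness of all polynomial moments suffices. For means in a separable Banach space we determine, in each dimension, the weakest sufficient condition on the tail of the norm.

*Key words and phrases.* Large deviations, Sanov's theorem, Cramér condition, heavy tails, Wasserstein distance.

## 1. Introduction and summary

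Stone (1974), generalising Sanov (1957), proved the following: *Let $P_n$ be the empirical measure of independent observations $x_1,\dots,x_n$ with law $P$ on a measurable space $X$. If a set $\Omega$ of probability measures satisfies a condition* (C), *then*

$$P(P_n\in\Omega)=\exp\{-nI(\Omega)+o(n)\},\tag{1.1}$$

*where $I(\Omega)=\inf_{Q\in\Omega}I(Q)$ and $I(Q)=\int\log(dQ/dP)\,dQ$, with $I(Q)=\infty$ unless $Q\ll P$.*

Condition (C), recalled in Section 5, asks that $\Omega$ be well approximated through finite partitions. Stone pointed out that it fails for $\Omega=\{Q:\int x\,dQ\ge\alpha\}$ when $x$ is unbounded above and $I(\Omega)>0$. Yet (1.1) holds there, even without the Cramér condition of a finite exponential moment.

Groeneboom, Oosterhoff and Ruymgaart (1979) and de Acosta (1994) put the partition method in topological form. Later extensions to unbounded functions and general sets use exponential moments. Wu (1994) treats uniform convergence over a class whose envelope has all of them. For moment and Wasserstein topologies, Schied (1998) and Wang, Wang and Wu (2010) show that all of them are needed for a large deviation principle in which $I$ has compact level sets. Léonard and Najim (2002) and Arcones (2003) work with some exponential moment, and Arcones characterises the principle with compact level sets for empirical processes. Without moment assumptions there are the results of Bahadur and Zabell (1979) and Csiszár (1984) for convex sets. There are also the counterexamples of Slaby (1988) and Dinwoodie (1991) to the upper bound for means.

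Formula (1.1) does not itself require compactness, and we determine how far it extends without it. Let $\mathscr F$ be a nonempty convex class of measurable real functions on $X$ with $\mathscr F=-\mathscr F$. We assume that the envelope $F(x)=\sup_{\mathscr F}|f(x)|$ is finite at every $x$. We also assume that $\mathscr F$ is *pointwise measurable*: each member is the pointwise limit of a sequence from a fixed countable subclass. The absolutely convex hull of any pointwise bounded countable class qualifies. No integrability of $F$ under $P$ is assumed.

Write $Qf=\int f\,dQ$ and $Q(f;Y)=\int_Yf\,dQ$. The space $\mathscr P_F=\{Q:QF<\infty\}$ contains every empirical measure and carries the pseudometric

$$\rho(Q,R)=\sup\nolimits_{f\in\mathscr F}|Qf-Rf|.$$

We consider sets $\Omega\subset\mathscr P_F$ for which the events $\{P_n\in\Omega\}$ are measurable.

*Additional notation.* $\Omega^\circ$ is the interior of $\Omega$ and $\Omega^\varepsilon$ is its open $\varepsilon$-neighbourhood in $\mathscr P_F$. The lower and upper limits of $n^{-1}\log P(P_n\in\Omega)$ are $\underline\ell(\Omega)$ and $\overline\ell(\Omega)$. For $\lambda,L>0$,

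$$I(\Omega+)=\lim_{\varepsilon\downarrow0}I(\Omega^\varepsilon);\qquad Y_L=\{F\le L\};\qquad \Lambda_L(f)=\log P(e^f;Y_L);$$

$$G_{\lambda,L}(x)=\sup\{f(x):f\in\lambda\mathscr F,\ \Lambda_L(f)<\lambda\};\qquad G_\lambda=\lim_{L\to\infty}G_{\lambda,L};$$

$$\kappa=\sup\{s\in[0,1]:Pe^{sG_\lambda}<\infty\text{ for all }\lambda>0\}.$$

The limit defining $G_\lambda$ is decreasing, and $0\le G_\lambda\le\lambda F$. If $\mathscr F$ is sequentially compact under pointwise convergence, then simply

$$G_\lambda(x)=\sup\{f(x):f\in\lambda\mathscr F,\ Pe^f\le e^\lambda\}.\tag{1.2}$$

(Fatou's lemma gives "$\le$". For "$\ge$", replace $f$ by $uf$ and let $u\uparrow1$.)

Call $\Omega$ *regular* if $I(\Omega+)=I(\Omega^\circ)$. The common value is then $I(\Omega)$. It may be infinite, in which case (1.1) means $\overline\ell(\Omega)=-\infty$. The sets $\{T\ge0\}$ of the type considered by Hoadley (1967) and in Stone's Theorem 2 are regular; see (P1) below. The use of $I(\Omega+)$ in an upper bound follows Freidlin and Wentzell (1984) and Borovkov and Mogul'skii (2010). We put $0\cdot\infty=0$.

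Our condition (A) has two parts:

(A1) For each $L$, $\sup_{\mathscr F}|P_n(f;Y_L)-P(f;Y_L)|\to0$ in probability.

(A2) $\kappa=1$.

Each single $f$ in (1.2) satisfies $P(f\ge t)\le e^{\lambda-t}$. Condition (A2) asks that their supremum have the same tail exponent.

The main result, proved in Section 2, is:

**THEOREM 1.** (i) *Under* (A1), *every $\Omega\subset\mathscr P_F$ satisfies*

$$-I(\Omega^\circ)\le\underline\ell(\Omega)\le\overline\ell(\Omega)\le-\kappa\,I(\Omega+).\tag{1.3}$$

(ii) *If $\kappa<s\le1$, some regular $\Omega$ has $\overline\ell(\Omega)>-sI(\Omega)$.*

(iii) *Formula* (1.1) *holds for every regular $\Omega$ if and only if* (A) *holds.*

Section 3 treats the Wasserstein distance $W_p$ on the space $\mathscr P_p$ of laws on $R^d$ with finite $p$th moment:

**THEOREM 2.** *Let $P$ be any law on $R^d$ and let $1\le p<\infty$. Let interiors, neighbourhoods and regularity refer to $(\mathscr P_p,W_p)$, and put*

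$$\beta=\inf\Big\{b>0:\sum\nolimits_{z\in Z^d}P(z+[0,1)^d)^b<\infty\Big\}.$$

*Then* (1.3) *and assertion* (ii) *hold with $1-\beta$ in place of $\kappa$. Thus* (1.1) *holds for every regular $\Omega\subset\mathscr P_p$ if and only if $\beta=0$. This is so whenever $|x|$ has finite moments of all orders.*

Section 4 extends Stone's remark about the mean to every dimension:

**THEOREM 3.** *Let $X$ be a real separable Banach space and $\mathscr F$ the unit ball of its dual, so that $\rho$ is the distance between means. If $\dim X=1$, then* (A) *holds for every $P$. If $\dim X\ge2$, put*

$$\psi(t)=\begin{cases}\log(1+t),&\dim X=2,\\ t,&3\le\dim X<\infty,\\ e^t,&\dim X=\infty,\end{cases}$$

*and let $\xi\ge0$ be a random variable. Then* (A) *holds for every $P$ with $P(\|x\|>t)\le\Pr(\xi>t)$ for all $t\ge0$ if and only if $\psi(\xi)$ has finite moments of all orders.*

## 2. Proof of Theorem 1

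By dominated convergence, the suprema over subclasses of $\lambda\mathscr F$ used below can be taken over countable sets, so they are measurable. Fix $K_0>0$ with $P(Y_{K_0})\ge\frac12$. We use the following facts.

(P1) Let $T$ be a uniformly continuous real functional. Then $\Omega=\{T\ge b\}$ is regular if the monotone map $r\mapsto I(\{T\ge r\})\in[0,\infty]$ is continuous at $b$, and hence for all but countably many $b$. Indeed, for $\delta>0$ and small $\varepsilon$,
$$\{T\ge b+\delta\}\subset\Omega^\circ\subset\Omega^\varepsilon\subset\{T\ge b-\delta\}.$$

(P2) $Qh\le I(Q)+\log Pe^h$ for bounded $h$. If $P(Y_L)>0$ and $f\in\lambda\mathscr F$, the maximum of $Qf-I(Q)$ over laws carried by $Y_L$ is $\Lambda_L(f)$. It is attained at the density proportional to $e^f1_{Y_L}$.

(P3) If $I(Q)<\infty$ and the events $H_n$ satisfy $Q^n(H_n)\to1$, then $\liminf n^{-1}\log P(H_n)\ge-I(Q)$. This follows from the law of large numbers for $\log(dQ/dP)$ under $Q$.

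(P4) For a countable class of functions $g$ with $|g|\le c$, symmetrisation and contraction (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) give
$$E\sup_g\big|P_n|g|-P|g|\big|\le8E\sup_g|P_ng-Pg|+4cn^{-1/2}.$$

(P5) For a countable class of functions $g$ with values in $[0,1]$, the variable $Z=\sup_g\sum_ig(x_i)$ satisfies $\log Ee^{tZ}\le(e^t-1)EZ$ for $t\ge0$. This is the inequality for self-bounding functions of Boucheron, Lugosi and Massart (2000).

The first two lemmas follow the approach of Wu (1994) for bounded classes.

**LEMMA 2.1.** *Assume* (A1) *and let $K,\lambda,\eta,M>0$. For every sufficiently small $\delta>0$ there are $f_1,\dots,f_N\in\lambda\mathscr F$ and events $B_n$, with $P(B_n)\le e^{-Mn}$ for large $n$, having the following property. For each $f\in\lambda\mathscr F$ there is a $j$ such that*

$$P(|f-f_j|;Y_K)<\delta\qquad\text{and, outside }B_n,\qquad P_n(|f-f_j|;Y_K)\le\eta.$$

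PROOF. Let $\mathscr H=\{|f|1_{Y_K}:f\in2\lambda\mathscr F\}$, a class with values in $[0,c]$, where $c=2\lambda K$. By (A1) and (P4), $E\sup_{\mathscr H}|P_nh-Ph|\to0$.

Choose one sample for which this supremum is below $\delta/2$. The restrictions of the functions $f1_{Y_K}$, $f\in\lambda\mathscr F$, to that sample form a bounded finite-dimensional set. A finite $\delta/2$-net of this set in the maximum norm supplies $f_1,\dots,f_N$.

Put $Z=\sup\{nP_nh/c:h\in\mathscr H,\ Ph<\delta\}$ and $B_n=\{Z>n\eta/c\}$. For large $n$ we have $EZ\le2n\delta/c$, so (P5) gives
$$P(B_n)\le\exp\{-n(t\eta-2\delta e^t)/c\}.$$
Take $t=c(M+1)/\eta$ and $\delta\le ce^{-t}/2$. ∎

**LEMMA 2.2.** *Under* (A1), $\underline\ell(\Omega)\ge-I(\Omega^\circ)$.

PROOF. Let $I(Q)<\infty$ and suppose that $\Omega$ contains the open ball of radius $7\eta$ about $Q\in\mathscr P_F$. Choose $K$ with $Q(F;F>K)<\eta$. Apply Lemma 2.1 with $\lambda=1$ and $M=I(Q)+1$. Since $Q\ll P$, we may take $\delta$ so small that $0\le h\le2K$ and $Ph<\delta$ imply $Qh<\eta$.

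Let $H_n$ be the event that
$$P_n(F;F>K)<2\eta\quad\text{and}\quad\max_j|P_n(f_j;Y_K)-Q(f_j;Y_K)|<\eta.$$
Then $Q^n(H_n)\to1$, and $\rho(P_n,Q)\le6\eta$ on $H_n\setminus B_n$. Hence $P(P_n\in\Omega)\ge P(H_n)-e^{-Mn}$ for large $n$, and (P3) gives $\underline\ell(\Omega)\ge-I(Q)$. ∎

The next lemma allows $G_\mu$ to take the place of the envelope $F$.

**LEMMA 2.3.** *Given $a,\lambda,\eta>0$, there is a $\mu>0$ with the following property. Suppose that $R\in\mathscr P_F$ and that $I(Q)+\lambda\rho(Q,R)>a$ for all $Q\in\mathscr P_F$. Then for each $L\ge K_0$ there is an $f\in\lambda\mathscr F$ with*

$$f\le G_{\mu,L}\quad\text{everywhere},\qquad Rf-\Lambda_L(f)>a-\eta.$$

PROOF. Choose $K_1>0$ with $P(F>K_1)\le e^{-a}$. Then choose $A>\lambda$ with $e^{\lambda K_1}\le(1-e^{-\eta})e^A$, and put $\mu=A+1$.

Let $\mathscr Q$ be the set of laws on $Y_L$ whose $P$-density is at most $e^{2\lambda L}/P(Y_L)$. As a set of densities it is convex and weakly compact in $L^2(P)$. The function $I(Q)+Rf-Qf$ is convex and weakly lower semicontinuous in $Q\in\mathscr Q$, and affine in $f\in\lambda\mathscr F$. Under these conditions the minimax theorem of Fan (1953) allows $\min_Q$ and $\sup_f$ to be interchanged. The maximisers in (P2) lie in $\mathscr Q$, so

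$$a<\min_{Q\in\mathscr Q}\{I(Q)+\lambda\rho(Q,R)\}=\sup_{f\in\lambda\mathscr F}\{Rf-\Lambda_L(f)\}.$$

Take $g\in\lambda\mathscr F$ with $Rg-\Lambda_L(g)>a$. If $\Lambda_L(g)\le A$, put $f=g$. Otherwise, since $\Lambda_L(0)\le0$, continuity gives $u\in(0,1)$ with $\Lambda_L(ug)=A$, and we put $f=ug$. In that case, splitting the integral at $F=K_1$ and using Hölder's inequality,

$$e^A\le e^{\lambda K_1}+e^{-(1-u)a}e^{u\Lambda_L(g)}.$$

By the choice of $A$, this yields $u\Lambda_L(g)\ge A-\eta+(1-u)a$. Consequently
$$Rf>ua+u\Lambda_L(g)\ge A+a-\eta=\Lambda_L(f)+a-\eta.$$

In both cases $f\in\lambda\mathscr F\subset\mu\mathscr F$ and $\Lambda_L(f)<\mu$, so $f\le G_{\mu,L}$. ∎

**LEMMA 2.4.** *Under* (A1), $\overline\ell(\Omega)\le-\kappa I(\Omega+)$.

PROOF. We may assume that both factors are positive. Fix $0<s<\kappa$, $0<a<I(\Omega+)$ and $\eta>0$. Choose $\varepsilon$ with $I(\Omega^\varepsilon)>a$, and then $\lambda>a/\varepsilon$. Every $R\in\Omega$ now satisfies the hypothesis of Lemma 2.3. Let $\mu$ be given by that lemma.

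Since $Pe^{sG_\mu}<\infty$, there is a $K\ge K_0$ with

$$2e^{\lambda K_0}P(e^{sG_\mu};F>K)\le\eta.\tag{2.1}$$

Apply Lemma 2.1 with $M=a$. Members of $\lambda\mathscr F$ are uniformly bounded on $Y_K$, so $\delta$ can be taken small enough that $P(|f-f_j|;Y_K)<\delta$ implies $|\Lambda_K(f)-\Lambda_K(f_j)|\le\eta$.

Suppose that $P_n\in\Omega$ and that $B_n$ does not occur. For $L\ge K$, obtain $f$ from Lemma 2.3 with $R=P_n$. Approximate $f$ by some $f_j$ on $Y_K$, bound it by $G_{\mu,L}$ off $Y_K$, and use $\Lambda_K\le\Lambda_L$. This gives

$$\max_j\{P_n(f_j;Y_K)-\Lambda_K(f_j)\}+P_n(G_{\mu,L};F>K)>a-3\eta.$$

Letting $L\to\infty$, we obtain $\max_jP_nh_j\ge a-3\eta$, where

$$h_j=f_j1_{Y_K}+G_\mu1_{\{F>K\}}-\Lambda_K(f_j).$$

Hölder's inequality gives $P(e^{sf_j};Y_K)\le e^{s\Lambda_K(f_j)}$. Also $\Lambda_K(f_j)\ge-\lambda K_0-\log2$. With (2.1), these show that $Pe^{sh_j}\le1+\eta\le e^\eta$. By Markov's inequality, for large $n$,

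$$P(P_n\in\Omega)\le e^{-an}+N\exp[-n\{s(a-3\eta)-\eta\}].$$

Take the upper limit of $n^{-1}\log$, and then let $\eta\downarrow0$, $s\uparrow\kappa$ and $a\uparrow I(\Omega+)$. ∎

**LEMMA 2.5.** *Let $0<s\le1$. If $\overline\ell(\Omega)\le-sI(\Omega)$ for every regular $\Omega$, then $\kappa\ge s$. The same is true if sets and regularity refer to a subspace of $\mathscr P_F$ that contains the empirical measures and carries a pseudometric at least as large as $\rho$.*

PROOF. Fix $\lambda$ and define

$$T(R)=\lim_{L\to\infty}\sup\{Rf:f\in\lambda\mathscr F,\ \Lambda_L(f)<\lambda\}.$$

This functional is finite and is $\lambda$-Lipschitz for $\rho$, hence for any larger pseudometric. For $f$ in the supremum, (P2) with $h=f1_{Y_L}$ gives
$$Qf\le I(Q)+\log(e^\lambda+1)+\lambda Q(F;F>L).$$
Thus $T\le I+\lambda+1$ on $\mathscr P_F$, and the set $\Omega_b=\{T\ge b\}$ has $I(\Omega_b)\ge b-\lambda-1$.

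If $x_2,\dots,x_n\in Y_{K_0}$, then $T(P_n)\ge G_\lambda(x_1)/n-\lambda K_0$. Therefore

$$2^{-n}P\{G_\lambda\ge n(b+\lambda K_0)\}\le P(P_n\in\Omega_b).$$

By (P1), $\Omega_b$ is regular for arbitrarily large $b$. For such $b$, the hypothesis and the monotonicity of the tail give

$$\limsup_{t\to\infty}\frac1t\log P(G_\lambda\ge t)\le\frac{\log2-s(b-\lambda-1)}{b+\lambda K_0}.$$

The right side tends to $-s$ as $b\to\infty$. Hence $Pe^{uG_\lambda}<\infty$ for every $u<s$. ∎

**LEMMA 2.6.** *If* (A1) *fails, some regular $\Omega$ has $\underline\ell(\Omega)<-I(\Omega)$.*

PROOF. There are $K,\gamma>0$ such that, with $Y=Y_K$,
$$E\sup_{\mathscr F}|P_n(f;Y)-P(f;Y)|\ge4\gamma$$
for infinitely many $n$. In particular $P(Y)>0$.

Take independent variables $z_i$ with law $P$ and $y_i,y_i'$ with law $P(\cdot\mid Y)$. Put $(x_i,x_i')=(y_i,y_i')$ if $z_i\in Y$, and $(x_i,x_i')=(z_i,z_i)$ otherwise. Both $(x_i)$ and $(x_i')$ are samples from $P$. Given $(z_i)$, the two samples are independent and have the same law. For their empirical measures and any $Q\in\mathscr P_F$, Jensen's inequality therefore gives

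$$P\{\rho(P_n,Q)\le\gamma\}^2\le P(V\le2\gamma),\tag{2.2}$$

where $V=\rho(P_n,P_n')=\sup_{\mathscr F}|P_n(f;Y)-P_n'(f;Y)|$.

Given $(z_i)$ and $(y_i)$, the mean of $P_n'(f;Y)$ differs from $P(f;Y)$ by at most $K|P_n(Y)-P(Y)|$. By Jensen's inequality again, $EV\ge3\gamma$ for infinitely many $n$.

Changing one pair $(x_i,x_i')$ changes $V$ by at most $c=4K/n$. The inequality $P(V\le EV-\gamma)\le\exp\{-2\gamma^2/(nc^2)\}$ of McDiarmid (1989), with (2.2), gives for these $n$
$$P\{\rho(P_n,Q)\le\gamma\}\le\exp\{-n\gamma^2/(16K^2)\}.$$

Now take $Q=P(\cdot\mid Y_L)$ with $L$ so large that $I(Q)<\gamma^2/(16K^2)$. By (P1), some closed ball about $Q$ with radius in $(0,\gamma)$ is regular. It has the stated property. ∎

Part (i) of Theorem 1 is Lemmas 2.2 and 2.4, and part (ii) is Lemma 2.5. Part (iii) follows from these and Lemma 2.6.

## 3. Proof of Theorem 2

Divide each unit cube into $m^d$ cubes of side $1/m$. Call the small cubes $X_i$ and their lower corners $z_i$, and put $w_i=1+|z_i|^p$. Let $\mathscr F$ consist of the functions that are constant on each $X_i$ and bounded there in absolute value by $w_i$. Then $\mathscr P_F=\mathscr P_p$ and
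$$\rho(Q,R)=\sum_iw_i|Q(X_i)-R(X_i)|.$$

Condition (A1) holds because $Y_L$ is a finite union of cubes. On $X_i$ we have $G_\lambda\le\lambda-\log P(X_i)$. So, for $0\le s<1-\beta$,

$$Pe^{sG_\lambda}\le e^\lambda\sum_iP(X_i)^{1-s}\le e^\lambda m^d\sum_zP(z+[0,1)^d)^{1-s}<\infty.$$

Thus $\kappa\ge1-\beta$ for every $m$.

Move the mass of $Q$ and $R$ to the points $z_i$, leave the common mass in place, and couple the rest arbitrarily. This shows that

$$W_p(Q,R)\le2\sqrt d/m+2\rho(Q,R)^{1/p}.$$

Given $\varepsilon>0$, we can therefore choose $m$ and $\delta$ so that each $\rho$-ball of radius $\delta$ lies in the concentric $W_p$-ball of radius $\varepsilon$. Theorem 1(i) now gives $\underline\ell(\Omega)\ge-I(Q)$ for each $W_p$-interior point $Q$. It also gives $\overline\ell(\Omega)\le-(1-\beta)I(\Omega^\varepsilon)$ for each $W_p$-neighbourhood $\Omega^\varepsilon$. This proves (1.3) with the factor $1-\beta$.

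To show that the factor cannot be improved, we use a different class.

**LEMMA 3.1.** *Let $X$ be a separable metric space and $\mathscr F$ the class of 1-Lipschitz functions vanishing at a point $o$. Put $\phi_\lambda(x)=-\log\int e^{-\lambda\operatorname{dist}(x,y)}\,dP(y)$. Then, for $\lambda\ge1$,*

$$\phi_\lambda-\phi_\lambda(o)\le G_\lambda\le\phi_\lambda+\lambda.$$

PROOF. The class is compact and metrisable under pointwise convergence, so (1.2) applies. A $\lambda$-Lipschitz $f$ has $Pe^f\ge e^{f(x)-\phi_\lambda(x)}$, which gives the upper bound.

For the lower bound fix $x$ and let $h(y)=\{\phi_\lambda(x)-\lambda\operatorname{dist}(x,y)\}^+$. Then $Pe^h\le2$. Since $\phi_\lambda$ is nonnegative and $\lambda$-Lipschitz, $0\le h(o)\le\phi_\lambda(o)$. Use $f=h-h(o)$ in (1.2). ∎

Suppose that $0<s\le1$ and that $\overline\ell(\Omega)\le-sI(\Omega)$ for all $W_p$-regular sets. For the class of Lemma 3.1 on $R^d$ we have $\mathscr P_p\subset\mathscr P_F$ and $\rho\le W_p$. Put $q(x)=\int e^{-|x-y|}dP(y)$. Lemmas 2.5 and 3.1 give $Pq^{-u}<\infty$ for $0<u<s$.

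Since $q(x)\ge e^{-|x-y|}q(y)$,

$$\int q(x)^{1-u}dx=\iint q(x)^{-u}e^{-|x-y|}\,dx\,dP(y)\le Pq^{-u}\int e^{-(1-u)|v|}dv<\infty.$$

On the cube $z+[0,1)^d$ we have $q\ge e^{-\sqrt d}P(z+[0,1)^d)$. Hence $\beta\le1-u$, and letting $u\uparrow s$ gives $s\le1-\beta$. This is assertion (ii).

Finally, suppose that $P|x|^\alpha<\infty$ for some $\alpha>0$, and write $p_z=P(z+[0,1)^d)$. For $0<b<1$, Hölder's inequality gives

$$\sum_zp_z^b\le\Big\{\sum_zp_z(1+|z|)^\alpha\Big\}^b\Big\{\sum_z(1+|z|)^{-\alpha b/(1-b)}\Big\}^{1-b}.$$

The right side is finite for $b>d/(d+\alpha)$. So $\beta\le d/(d+\alpha)$, and $\beta=0$ when all moments are finite.

## 4. Proof of Theorem 3

Condition (A1) holds by the law of large numbers for bounded random elements of a separable Banach space. The dual ball is weak* compact and metrisable. By (1.2), $G=G_\lambda$ is the support function of

$$\Theta=\{\theta\in X^*:\|\theta\|\le\lambda,\ Pe^\theta\le e^\lambda\},$$

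which is convex and, by Fatou's lemma, weak* compact. Each $\theta\in\Theta$ has $P(\theta\ge t)\le e^{\lambda-t}$.

*Sufficiency.* In dimension one, $G$ is the larger of the two functionals at the ends of $\Theta$, so $Pe^G\le2e^\lambda$. In infinite dimension, use $G\le\lambda\|x\|$.

In the remaining cases fix $\eta>0$. In finite dimension $d\ge3$, the set $\Theta$ contains a $1/M$-net of at most $(1+2\lambda M)^d$ points. Hence

$$P(G\ge t)\le(1+2\lambda M)^de^{\lambda+1-t}+P(\|x\|>M).$$

Take $M=e^{\eta t}$. The last term is then $O(e^{-t})$, because all moments are finite. So $\limsup t^{-1}\log P(G\ge t)\le d\eta-1$, and letting $\eta\downarrow0$ gives (A2).

In dimension two, let $S$ be a closed segment. For $\theta\in\Theta$, the set $S\cap\{\theta\ge t\}$ is empty or is a subsegment containing an endpoint of $S$. For each endpoint these subsegments are nested, and by compactness of $\Theta$ there is a longest one if there are any. So $S\cap\{G\ge t\}$ is covered by at most two half-planes $\{\theta\ge t\}$ with $\theta\in\Theta$.

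Let $|\cdot|_\infty$ be the maximum norm in some coordinates. Eight such half-planes cover $\{|x|_\infty=r,\ G\ge t\}$. By homogeneity, for $t>0$ the corresponding half-planes $\{\theta\ge t/(1+\eta)\}$ cover
$$\{r/(1+\eta)<|x|_\infty\le r,\ G\ge t\}.$$
For large $t$, $G(x)\ge t$ forces $|x|_\infty>1$. Summing over $r=(1+\eta)^i$, $1\le i\le J$, we get

$$P(G\ge t)\le8Je^{\lambda-t/(1+\eta)}+P\{\log|x|_\infty>J\log(1+\eta)\}.$$

Take $J=\lceil e^{\eta t}\rceil$. The last term is $O(e^{-t})$, because $\log(1+\|x\|)$ has all moments. So $\limsup t^{-1}\log P(G\ge t)\le\eta-1/(1+\eta)$, and (A2) follows again.

*Necessity.* Suppose that $E\psi(\xi)^k=\infty$ for some integer $k\ge1$. Then $\Pr(\xi\ge t)\ge\psi(t)^{-2k}$ for arbitrarily large $t$. Put $t_0=1$ and choose such values $t_1<t_2<\cdots$ recursively, each as large as is required below. Write

$$\psi_j=\psi(t_j),\qquad q_j=\psi_j^{-3k},\qquad c_j=(3k+\tfrac13)\log\psi_j,$$

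so that $q_je^{c_j}=\psi_j^{1/3}$. We require $\psi_1\ge2$ and $\psi_{j+1}\ge2\psi_j$, which give $\sum_{i\ge j}q_i\le\psi_j^{-2k}$.

Let $P=(1-\sum q_j)\delta_0+\sum q_j\pi_j$, where $\pi_j$ is a law on $\{\|x\|\le t_j\}$. Given $t\ge0$, let $j\ge1$ be least with $t_j>t$. Then $P(\|x\|>t)\le\psi_j^{-2k}\le\Pr(\xi>t)$.

We shall choose the $\pi_j$ so that, for each $y$ in the support of $\pi_j$, there is a functional $\theta$, with norm bounded independently of $j$ and $y$, satisfying

$$\theta(y)=c_j,\qquad\theta\le1\text{ on the support of }\pi_i\ (i\ne j),\qquad q_j\,\pi_je^\theta\le2.\tag{4.1}$$

Then $Pe^\theta\le e+2$. So, for one fixed $\lambda$, we have $G_\lambda\ge c_j$ on the support of each $\pi_j$. It follows that $Pe^{sG_\lambda}\ge q_je^{sc_j}\to\infty$ whenever $s>9k/(9k+1)$, and (A2) fails.

(a) *Infinite dimension.* By Mazur's theorem $X$ contains a basic sequence. With the Hahn–Banach theorem this gives unit vectors $e_i$ and uniformly bounded functionals $e_i^*$ with $e_i^*(e_l)=\delta_{il}$. Let $\pi_j$ be uniform on $\lceil\psi_j^{1/3}\rceil$ of the vectors $t_je_i$, using disjoint index sets for different $j$. For $y=t_je_i$, the functional $\theta=(3k+\frac13)e_i^*$ satisfies (4.1).

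In the other two cases we use coordinates with respect to linearly independent vectors of norm $\frac13$. Functionals on their span with coefficients bounded by 1 extend to $X$ with uniformly bounded norm.

(b) *Finite dimension at least three.* Let $r_j=2^{-j}$ and let $\pi_j$ be the law of $t_j(1,r_j\cos\omega,r_j\sin\omega)$ with $\omega$ uniform. Define $\delta\in(0,\pi)$ by $t_jr_j(1-\cos\delta)=c_jt_{j-1}$. If $t_j$ is large enough, then $\delta\le t_j^{-1/3}$ and $\cos\delta\ge\frac12$. For the point $y$ with angle $\omega_0$, put

$$\theta(u_0,u_1,u_2)=(u_1\cos\omega_0+u_2\sin\omega_0-u_0r_j\cos\delta)/t_{j-1}.$$

On the $i$th circle this equals $(t_i/t_{j-1})\{r_i\cos(\omega-\omega_0)-r_j\cos\delta\}$. It is at most 1 for $i<j$ and at most 0 for $i>j$. On the $j$th circle it has maximum $c_j$, attained at $y$, and is positive with probability $\delta/\pi\le\psi_j^{-1/3}$. So (4.1) holds.

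(c) *Dimension two.* Put $N_0=0$ and $N_j=\lceil\psi_j^{1/3}\rceil$. Let $\pi_j$ be uniform on the points $(v,v^2)$ with $v=4^i$, $N_j<i\le2N_j$. Since $N_j=o(\log t_j)$ and $c_j=O(\log N_j)$, we can take $t_j$ so large that

$$16^{2N_j}\le t_j,\qquad 2c_j4^{2N_{j-1}-N_j}\le1.$$

For $y=(w,w^2)$ put $\theta(u_1,u_2)=c_j(2u_1/w-u_2/w^2)$. Its coefficients are bounded by 1, and at $(v,v^2)$ it equals $c_j(v/w)(2-v/w)$. This value is $c_j$ at $v=w$, is negative for $v\ge4w$, and never exceeds $2c_jv/w$. Hence $\theta\le1$ on the other supports, and $\theta\le c_j/2$ at the other points of the support of $\pi_j$. Finally $q_j\pi_je^\theta\le q_je^{c_j/2}+q_je^{c_j}/N_j\le2$, which completes (4.1).

## 5. Discussion

Stone's Theorem 1 is a case of Theorem 1. For a finite partition $D$ into cells of positive probability, let $I(Q,D)=\sum_{B\in D}Q(B)\log\{Q(B)/P(B)\}$, and let $I(\Omega,D)$ be its infimum over $\Omega$. Condition (C) says that $I(\Omega)<\infty$ and that, for each $j\ge1$, there are a partition $D_j$ and a law $R_j\in\Omega$ such that:

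- $I(R_j,D_j)<I(\Omega,D_j)+1/j$;
- $\Omega$ contains every law whose cell probabilities are sufficiently close to those of $R_j$.

Take for $\mathscr F$ the sums $\sum_j2^{-j}f_j$, where $f_j$ is constant on the cells of $D_j$ and $|f_j|\le1$. Then $F=1$ and (A) holds. Each $I(\cdot,D_j)$ is uniformly continuous for $\rho$ and is at most $I$, so $I(\Omega+)\ge I(\Omega,D_j)$. The law that has the cell probabilities of $R_j$ and is proportional to $P$ within cells lies in $\Omega^\circ$, and its information is $I(R_j,D_j)$. Hence $\Omega$ is regular.

If the sets $\{I\le a\}$ are compact, $I(\Omega+)$ equals the infimum of $I$ over the closure of $\Omega$, so nothing is lost in the classical setting. In general the closure cannot be used. Let $P$ be standard normal, and let $\Omega$ consist of the $m$-point empirical measures, $m\ge1$, with an atom in $[\sqrt m,\infty)$. Along a $W_2$-convergent sequence in $\Omega$, uniform integrability of $x^2$ keeps $m$ bounded. So $I$ is infinite on the closure of $\Omega$, while $\underline\ell(\Omega)\ge-\frac12$. This is why Theorem 2 does not conflict with the necessity result of Wang, Wang and Wu.

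By (P1), Theorem 2 gives the analogue of Stone's Theorem 2 for every $W_p$-uniformly continuous functional when $\beta=0$. This includes the normal law with $p\ge2$ and the log-normal law with any $p$. For a density of order $|x|^{-d-\alpha}$ at infinity, $\beta=d/(d+\alpha)$, and the best factor in the upper bound is $\alpha/(d+\alpha)$. For the Cauchy law it is $\frac12$.

Fractional moments of an envelope of likelihood ratios, as in Lemma 2.4, were used by Bahadur (1967) for the likelihood ratio statistic. That upper bounds for means can fail in dimensions two and three is due to Slaby and Dinwoodie. The sufficiency of all exponential moments in a Banach space is due to Donsker and Varadhan (1976). To our knowledge the criterion (A), the optimal factor $\kappa$, Theorem 2 and the finite-dimensional thresholds of Theorem 3 are new.

The necessity in our theorems concerns the whole family of regular sets. A particular $\Omega$ may satisfy (1.1) when $\kappa<1$, and we do not identify the exponent of each individual set in that case.
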